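# The algorithmic threshold of the max k-cut problem for stable classical and quantum algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconstrained binary formulations of the max $k$-cut problem are meant to be passed to quantum solvers. We determine, at leading order, how good a partition a stable solver can return on a sparse random graph. An algorithm is stable if its output distribution moves little when few edges are resampled. An example is the quantum approximate optimization algorithm at any fixed depth, with graph-independent angles, on the standard formulations.

For every fixed $k\ge2$, we define a constant $\alpha_k$ through a martingale problem. On $G(n,d/n)$, with $n\to\infty$ and then $d\to\infty$, the best expected cut of a stable algorithm has $(1-1/k)|E|+(\alpha_k+o(1))n\sqrt d$ edges. A classical message-passing algorithm attains this value. The same constant governs classical and quantum local algorithms on regular graphs of large degree and girth. Finally, as $k\to\infty$, the ratio of $\alpha_k$ to the corresponding constant of an optimal partition tends to $2\sqrt2/3$, and greedy rounding attains this ratio.

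**Keywords:** quantum computing; max $k$-cut problem; QUBO formulation; random graphs; overlap gap property; message passing

## 1 Introduction

Near-term quantum optimization methods take an unconstrained binary model as input, so much effort has gone into writing combinatorial problems in that form. In the max $k$-cut problem, we assign each vertex of a graph $G=(V,E)$ to a part in $P=\{1,\dots,k\}$ and maximize the number of edges between different parts. Fakhimi et al. (2021) studied the quadratic unconstrained binary optimization (QUBO) formulation

$$\text{(QUBO)}\qquad \max_{z\in\{0,1\}^{V\times P}}\ |E|-\sum_{\{u,v\}\in E}\sum_{c\in P}z_{uc}z_{vc}-\sum_{v\in V}w_v\Big(\sum_{c\in P}z_{vc}-1\Big)^2,$$

together with a reduced variant and a higher-order variant. They found tight degree-based penalties $w_v$, repair algorithms for infeasible strings, and a rounding algorithm for fractional points.

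Their results guarantee that an exact solution of the formulation yields an optimal partition. In practice, the formulation is handed to a heuristic such as the quantum approximate optimization algorithm (QAOA) of Farhi et al. (2014). This raises two questions. How good a partition can such a heuristic return? Can some choice of formulation, penalty or mixer put it ahead of classical methods?

We study these questions on the Erdős–Rényi graph $G(n,d/n)$. A random partition cuts a fraction $1-1/k$ of the edges on average, so we measure a partition $x$ by its *surplus*

$$\operatorname{sur}(G,x):=\operatorname{cut}(G,x)-(1-1/k)|E|.$$

The optimal surplus has order $n\sqrt d$. Throughout, we let $n\to\infty$ first and then $d\to\infty$. When $k\to\infty$, that limit is taken last.

**Our contributions.** In Section 3, we define a constant $\alpha_k$ for every $k\ge2$, and a class of stable algorithms. The class contains fixed-depth QAOA with graph-independent angles on the three formulations above, followed by their repair algorithms.

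- In Section 4, we prove that no stable algorithm has surplus above $(\alpha_k+o(1))n\sqrt d$. The proof gives an overlap gap property for $k$ parts. It does not assume that the overlaps of the algorithm concentrate.
- In Section 5, we construct a classical message-passing algorithm with expected surplus $(\alpha_k-o(1))n\sqrt d$. Hence stable quantum algorithms have no advantage at this order, for any $k$.
- In Section 6, we show that $\alpha_k\sim\frac{2\sqrt2}{3}\sqrt{\ln k/k}$, whereas the optimal constant is asymptotic to $\sqrt{\ln k/k}$. Thus, for large $k$, every stable algorithm misses about 5.7% of the optimal surplus. The rounding algorithm of Fakhimi et al., started at the uniform point, is asymptotically best among them.

The upper bound concerns stable algorithms, not all polynomial-time algorithms. For finite $k$, the constant $\alpha_k$ is given by a variational formula and not in closed form.

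## 2 Background

Coja-Oghlan et al. (2006) bounded the max $k$-cut of sparse random graphs by a first-moment argument and a greedy algorithm. Dembo et al. (2017), for $k=2$, and Sen (2018), for general $k$, identified the leading term of the optimal surplus with the ground-state energy of a spin glass.

For $k=2$, the algorithmic side is well developed. Montanari (2019) and El Alaoui et al. (2021, 2023) designed incremental message-passing algorithms and described their value by a stochastic control problem. These algorithms are near-optimal under an unproved no-overlap-gap hypothesis.

Overlap gap arguments against local algorithms go back to Gamarnik and Sudan (2017). Huang and Sellke (2025) introduced a branching version, which gives tight bounds for even Ising and spherical spin glasses against algorithms with concentrated overlaps. They also treated multi-species spherical models (Huang and Sellke, 2023). Jones et al. (2023) transferred the branching argument to Boolean constraint satisfaction problems, and Chen et al. (2023) treated quantum algorithms of logarithmic depth in that setting. Our trees of correlated graphs, our passage to a Gaussian model and our incremental messages build on these works. Stability in Wasserstein distance was used for sampling by El Alaoui et al. (2022).

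Much less is known for $k\ge3$. Harkness et al. (2025) extended the penalty bounds to weighted graphs and tested them with QAOA. Apte et al. (2026a, 2026b) analyzed QAOA on regular graphs of large girth and compared it with semidefinite and local vector algorithms, reporting an advantage at moderate girth. Apte et al. (2026b) ask whether message passing can be optimal at leading order for the max $k$-cut problem. They also ask how the overlap gap property should be defined beyond binary alphabets. We answer the first question negatively for all large $k$, and Proposition 2 answers the second. We are not aware of an earlier determination of the threshold for any $k\ge3$.

The ratio $2\sqrt2/3$ also arises in the largest-submatrix problem (Gamarnik and Li, 2018) and in random graph alignment (Du et al., 2023).

## 3 The threshold

This section defines $\alpha_k$ and the classes of algorithms, and states the main results.

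**Notations.** Let $\Pi\subset\mathbb R^k$ be the subspace of vectors with coordinate sum zero, and let $I$ be the identity on $\Pi$. For $c\in P$, let $s_c:=e_c-\frac1k\mathbf 1\in\Pi$, and let $\mathcal S$ be the convex hull of $s_1,\dots,s_k$. We have $\langle s_c,s_{c'}\rangle=\mathbf 1\{c=c'\}-1/k$ and $\sum_cs_cs_c^\top=I$. Every point of $\mathcal S$ has norm at most one.

A *partition* is a matrix $x\in\mathbb R^{n\times k}$ whose rows $x_u$ belong to $\{s_1,\dots,s_k\}$. Thus

$$\operatorname{sur}(G,x)=-\sum_{\{u,v\}\in E}\langle x_u,x_v\rangle. \tag{1}$$

We write $\bar x$ for the average row of $x$, and $\operatorname{dist}(x,x')$ for the number of rows in which two partitions differ. The symbol $\preceq$ denotes the semidefinite order. Finally, $g_k\sim\sqrt{2\ln k}$ is the expected maximum of $k$ independent standard Gaussians.

### 3.1 A martingale problem

**Definition 1** (admissible pair). Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ be a filtration, and let $M_j,Z_j$ be adapted $\Pi$-valued processes. The pair $(M,Z)$ is *admissible* if

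1. $M$ is a martingale, and $M_T$ is uniformly distributed on $\{s_1,\dots,s_k\}$;
2. $Z_0=0$, and each $Z_j-Z_{j-1}$ is a centered Gaussian vector independent of $\mathcal F_{j-1}$;
3. $\operatorname{Cov}(Z_j)\preceq\operatorname{Cov}(M_{j-1})$ for $j=1,\dots,T$.

We define

$$\alpha_k:=\sup\big\{\mathbb E\langle M_T,Z_T\rangle\ \big|\ T\ge1,\ (M,Z)\text{ admissible}\big\}. \tag{2}$$

Here, $M_j$ represents the fractional assignment of a typical vertex after $j$ rounds, and $Z_j$ represents the signal received from its neighbors. Condition 3 says that the signal is limited by how far the neighbors have already committed. The Cauchy–Schwarz inequality gives $\alpha_k\le1$.

**Example 1.** Let $\operatorname{Cov}(Z_j)=\frac{j}{k(T+1)}I$, and reveal in $\mathcal F_0$ a uniform time $\tau\in\{0,\dots,T\}$. At time $\tau$, choose the part with the largest coordinate of $Z_\tau$, breaking ties at random. Let $M$ be the conditional expectation process of this choice. On $\{\tau\le j-1\}$, we have $M_{j-1}=M_T$, so condition 3 holds. Letting $T\to\infty$ gives

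$$\alpha_k\ge\frac{g_k}{\sqrt k}\int_0^1\sqrt t\,dt=\frac{2g_k}{3\sqrt k}. \tag{3}$$

### 3.2 Stable and local algorithms

An *algorithm* assigns to each graph a distribution on its partitions. We impose no bound on running time. An *$\varepsilon$-pair* $(G,G')$ consists of $G\sim G(n,d/n)$ and the graph $G'$ obtained by resampling each vertex pair independently with probability $\varepsilon$.

**Definition 2** (stable algorithm). Fix $d$. An algorithm is *stable* if for every $\delta>0$ there is an $\varepsilon\in(0,1)$ with the following property. Given an $\varepsilon$-pair $(G,G')$, the outputs $x$ on $G$ and $x'$ on $G'$ can be coupled so that $\limsup_n\mathbb E\operatorname{dist}(x,x')/n\le\delta$.

**Definition 3** (local algorithm). An algorithm is *local* with radius $r$ if, for every vertex set $U$, the joint law of the outputs on $U$ depends only on the subgraph induced by the vertices within distance $r$ of $U$, up to isomorphisms fixing $U$. We use the same term when the outputs are labels from any finite set.

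A local algorithm cuts every edge of every $\Delta$-regular graph of girth above $2r+2$ with the same probability. We call this number its *cut fraction* at degree $\Delta$.

Consider depth-$p$ QAOA on any of the three formulations. Suppose that the initial state is the same at each vertex and is a product over vertices, and that the mixer acts on each vertex in the same way. Suppose also that penalties depend only on vertex degrees and that the angles do not depend on the graph. Then the measured bits form a local algorithm with radius $p+1$, because gates outside the light cone of $U$ cancel (Farhi et al., 2020).

A *sweep* visits the vertices in the order $1,\dots,n$. It replaces each label by a fixed function of that label and the multiset of current neighboring labels. At the end, each vertex converts its own label to a part. With fixed tie-breaking, the repair algorithms of Fakhimi et al. (2021) are sweeps, and so is their rounding algorithm started at the uniform point.

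**Proposition 1.** *The following algorithms are stable for every $d$.*

*(i) A local algorithm of fixed radius, possibly followed by a sweep.*

*(ii) An algorithm that evaluates a polynomial map $f(G)\in\mathbb R^{n\times k}$ of fixed degree in the edge indicators, with $\mathbb E\|f\|_F^2=O(n)$, projects each row onto $\mathcal S$, and rounds the rows independently to vertices of $\mathcal S$ without bias.*

*Proof.* (i) Call a vertex pair changed if it is an edge of exactly one of $G$ and $G'$. Let $U$ be the set of vertices at distance more than $r$, in $G\cup G'$, from all changed pairs. The labels on $U$ have the same law for both graphs, so we couple them to agree.

After the sweep, a vertex can differ only if it ends a path in $G\cup G'$ of the following form. The path starts at an endpoint of a changed pair, takes at most $r+1$ arbitrary steps, and then takes $\ell\ge0$ steps to increasing vertices. We may take the path to be simple and not to use that pair. The expected number of such paths is at most

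$$2\varepsilon dn\sum_{i\le r+1}(2d)^i\sum_{\ell\ge0}\frac{(2d)^\ell}{\ell!}=O_{d,r}(\varepsilon n).$$

(ii) If $f$ has degree $D$, its orthogonal expansion gives $\mathbb E\|f(G)-f(G')\|_F^2\le2D\varepsilon\,\mathbb E\|f\|_F^2$. Projection is nonexpansive, so coupling the rows optimally gives $\mathbb E\operatorname{dist}(x,x')=O(\sqrt\varepsilon\,n)$. □

### 3.3 Main results

**Theorem 1.** *For all $k\ge2$ and $\eta>0$, there are $\delta_0>0$ and $d_0$ such that the following holds for every $d\ge d_0$ and $\varepsilon\in(0,1)$. Let $(G,G')$ be an $\varepsilon$-pair. Let $x,x'$ be random partitions such that $x$ is independent of $G'$ given $G$, and $x'$ is independent of $G$ given $G'$. Then, for some $c=c(k,\eta,d,\varepsilon)>0$ and all large $n$,*

$$\mathbb P\Big(\operatorname{sur}(G,x)\ge(\alpha_k+\eta)n\sqrt d\ \text{ and }\ \operatorname{dist}(x,x')\le\delta_0n\Big)\le e^{-cn}. \tag{6}$$

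*In particular, for $d\ge d_0$, a stable algorithm reaches surplus $(\alpha_k+\eta)n\sqrt d$ with probability tending to zero.*

The constants $\delta_0$ and $d_0$ do not depend on $\varepsilon$. This is why one bound covers all fixed depths.

**Theorem 2.** *For all $k\ge2$ and $\eta>0$, there is a number $T$ such that, for every large $\Delta$, some classical $T$-round local algorithm has cut fraction at least $1-1/k+(2\alpha_k-\eta)/\sqrt\Delta$ at degree $\Delta$.*

The next lemma connects the two graph models.

**Lemma 1.** *Let $d\ge1$ and $\Delta=\lceil d+d^{2/3}\rceil$. Suppose a local algorithm has cut fraction $f$ at degree $\Delta$. Then some local algorithm, classical if the first one is, has expected surplus*

$$\frac{nd}{2}\Big(f-1+\frac1k\Big)+O\big(nd\,e^{-d^{1/3}/3}\big)+o(n)$$

*on $G(n,d/n)$. The constant in the $O$-term is absolute.*

*Proof.* Let $r$ be the radius. Delete all edges at vertices of degree above $\Delta$. Attach finite trees so that every vertex within distance $r$ of $V$ has degree $\Delta$. Run the given algorithm and keep its output on $V$. This is local with radius $r+2$.

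A retained edge whose $r$-neighborhood has no cycle is cut with probability $f$. In expectation, $o(n)$ edges have a cycle in that neighborhood. By the Chernoff bound, at most $nd\,e^{-d^{1/3}/3}$ edges are deleted in expectation. Each edge contributes at most one in absolute value to (1). □

**Corollary 1.** *Fix $k\ge2$.*

*(i) The supremum over stable algorithms of $\liminf_n\mathbb E\operatorname{sur}(G,x)/(n\sqrt d)$ on $G(n,d/n)$ tends to $\alpha_k$ as $d\to\infty$. The same holds with $\limsup$.*

*(ii) The supremum of the cut fraction at degree $\Delta$, over local algorithms of all finite radii, is $1-1/k+(2\alpha_k+o(1))/\sqrt\Delta$ as $\Delta\to\infty$.*

*Classical local algorithms approach both suprema at this order.*

*Proof.* The surplus is at most $|E|$, and $|E|/n$ has bounded second moment. Hence Theorem 1 gives the upper bound in (i). Lemma 1 and Proposition 1 then give the upper bound in (ii). Theorem 2 gives the lower bound in (ii), and Lemma 1 transfers it to (i). □

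**Theorem 3.** *(i) As $k\to\infty$, we have $\alpha_k=\big(\tfrac{2\sqrt2}{3}+o(1)\big)\sqrt{\ln k/k}$.*

*(ii) Let $\eta>0$, $k\ge k_0(\eta)$ and $d\ge d_0(k,\eta)$. With probability tending to one, the optimal surplus of $G(n,d/n)$ is within a factor $1\pm\eta$ of $n\sqrt{d\ln k/k}$.*

*(iii) For fixed $k$, the rounding algorithm of Fakhimi et al. (2021), started at the uniform point, has expected surplus at least $\big(\tfrac{2g_k}{3\sqrt k}-o(1)\big)n\sqrt d$ as $n\to\infty$ and then $d\to\infty$.*

## 4 The upper bound

Section 4.1 shows that a certain tree of good partitions is exponentially unlikely to exist. Section 4.2 builds such a tree from any pair $(x,x')$ that violates Theorem 1.

### 4.1 An overlap gap property for k parts

First, we show that Definition 1 tolerates small errors.

**Lemma 2.** *Let $0<\theta<1/(2k)$. Suppose $M$ is a martingale with $M_T\in\{s_1,\dots,s_k\}$ and $|\mathbb EM_T|\le\theta$. Suppose $Z$ satisfies condition 2 of Definition 1, and $\operatorname{Cov}(Z_j)\preceq\mathbb E[M_{j-1}M_{j-1}^\top]+\theta I$ for all $j$. Then*

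$$\mathbb E\langle M_T,Z_T\rangle\le(1-2k\theta)^{-3/2}\alpha_k.$$

*Proof.* Let $a=2k\theta$. At time zero, independently of everything else, replace $M$ by the constant process $s_c$ with probability

$$\frac ak-(1-a)(\mathbb EM_T)_c\ \ge\ \theta,\qquad c\in P.$$

These probabilities sum to $a$. The new martingale $M'$ has a uniform final value, and

$$\operatorname{Cov}(M'_{j-1})\succeq(1-a)\,\mathbb E[M_{j-1}M_{j-1}^\top]+\theta I\succeq(1-a)\operatorname{Cov}(Z_j).$$

Thus $(M',\sqrt{1-a}\,Z)$ is admissible. Its value is $(1-a)^{3/2}\,\mathbb E\langle M_T,Z_T\rangle$. □

Let $q=d/n$. Consider the $L$-ary tree of depth $T$. For leaves $\ell,\ell'\in[L]^T$, let $\ell\wedge\ell'$ be the length of their longest common prefix. A *tree of graphs* with correlations $0\le p_0\le\dots\le p_T=1$ is a family $(G^\ell)$ on a common vertex set with the following properties:

- the vectors of edge indicators $(A^\ell_{uv})_\ell$ are independent over the pairs $u<v$;
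- each indicator has mean $q$;
- the correlation between $A^\ell_{uv}$ and $A^{\ell'}_{uv}$ is $p_{\ell\wedge\ell'}$.

Let $(g^\ell_{uv})$ be jointly Gaussian standard variables with the same correlations. For a family $\mathbf x=(x^\ell)$ of partitions, define

$$\Phi(\mathbf x)=\operatorname*{avg}_\ell\frac{\operatorname{sur}(G^\ell,x^\ell)}{n\sqrt d},\qquad b(\mathbf x)=\frac{\sqrt d}{2}\operatorname*{avg}_\ell|\bar x^\ell|^2,$$

$$H(\mathbf x)=\frac{\sqrt{1-q}}{n^{3/2}}\operatorname*{avg}_\ell\sum_{u<v}g^\ell_{uv}\langle x^\ell_u,x^\ell_v\rangle.$$

**Lemma 3.** *Let $d\ge1$, and let $\mathcal X$ be a nonempty deterministic set of families. Then*

$$\Big|\mathbb E\max_{\mathcal X}\Phi-\mathbb E\max_{\mathcal X}(H-b)\Big|\le C(k,L,T)\,d^{-1/6}+o(1).$$

*Moreover, for every $t>0$, the maximum of $\Phi$ is within $t$ of its mean with probability at least $1-2e^{-cn}$, where $c=c(t,L,T)>0$.*

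*Proof.* By (1), we have

$$\Phi(\mathbf x)=\frac1{n\sqrt d}\operatorname*{avg}_\ell\sum_{u<v}(q-A^\ell_{uv})\langle x_u^\ell,x_v^\ell\rangle-b(\mathbf x)+O(\sqrt d/n).$$

Replace each maximum by the soft maximum $(\beta n)^{-1}\ln\sum_{\mathcal X}\exp(\beta n\,\cdot)$. This changes it by at most $L^T\ln k/\beta$.

Now replace the vectors $(q-A^\ell_{uv})_\ell$ by $\sqrt{q(1-q)}\,(g^\ell_{uv})_\ell$, one pair at a time. The two vectors have the same mean and covariance. In a direction $(a_\ell)_\ell$, the third derivative of the soft maximum is at most

$$8(\beta n)^2\Big(\frac{\operatorname{avg}_\ell|a_\ell|}{n\sqrt d}\Big)^3$$

in absolute value. For both vectors, $\mathbb E(\operatorname{avg}_\ell|a_\ell|)^3\le2q$. By Taylor's formula, all replacements together cost $O(\beta^2/\sqrt d)$. Taking $\beta=d^{1/6}$ proves the first claim.

Changing one vector $(A^\ell_{uv})_\ell$ changes the maximum by at most $1/(n\sqrt d)$, and this vector is nonzero with probability at most $L^Tq$. Hence the martingale that exposes the pairs has increments at most $1/(n\sqrt d)$ and total conditional variance at most $L^T/(2n)$. The second claim follows from the inequality of Freedman (1975). □

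For $k$ parts, the overlap of two partitions $x,y$ is the $k\times k$ matrix $x^\top y/n$.

**Proposition 2.** *For all $k\ge2$ and $\eta>0$, there are $\delta\in(0,1)$, $L$ and $d_0$ with the following property. Let $d\ge d_0$ and $1\le T\le1/\delta+1$. Consider a tree of graphs with $p_0\le\delta$. Let $0\preceq Q_0\preceq\dots\preceq Q_T$ be matrices on $\Pi$ with*

$$\operatorname{tr}Q_T\le1,\qquad\operatorname{tr}(Q_j-Q_{j-1})\le2\delta\quad\forall j.$$

*Let $\gamma_n\to0$, and let $\mathcal X$ be the set of families such that $(x^\ell)^\top x^{\ell'}/n$ is entrywise within $\gamma_n$ of $Q_{\ell\wedge\ell'}$ for all $\ell,\ell'$. Then, with probability $1-e^{-\Omega(n)}$, no family in $\mathcal X$ satisfies $\Phi\ge\alpha_k+\eta$.*

*Proof.* Choose $\delta<1/(6k)$ so that

$$(1-6k\delta)^{-3/2}\alpha_k+\sqrt\delta\le\alpha_k+\eta/4.$$

Let $\kappa_L$ be the expected squared 2-Wasserstein distance between $N(0,I)$ and the empirical law of $L$ samples from it. Since $\kappa_L\to0$, we can choose $L$ with $(1/\delta+1)\sqrt{\kappa_L}\le\eta/4$. Choose $d_0$ so that $\sqrt{d_0}\,(3\delta)^2\ge2$ and the term $Cd_0^{-1/6}$ of Lemma 3 is at most $\eta/4$ for all allowed $T$.

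We may assume that $\mathcal X$ is nonempty. By Lemma 3, it suffices to show that

$$\mathbb E\max_{\mathcal X}(H-b)\le\alpha_k+\eta/2+o(1). \tag{7}$$

*Step 1: comparison with a linear process.* Let $C_j=p_jQ_j$ and $C_{-1}=0$. These matrices increase with $j$. For every node $w$ at depth $j$ and every vertex $u$, draw $\zeta^w_u\sim N(0,C_j-C_{j-1})$ independently. Let $z_u^\ell$ be the sum of $\zeta_u^w$ over the nodes $w$ on the path from the root to $\ell$. Define

$$K(\mathbf x)=\operatorname*{avg}_\ell\frac1n\sum_u\langle z^\ell_u,x^\ell_u\rangle.$$

For $\mathbf x,\mathbf y\in\mathcal X$, abbreviate $R=(x^\ell)^\top y^{\ell'}/n$, $Q=Q_{\ell\wedge\ell'}$ and $p=p_{\ell\wedge\ell'}$. Computing covariances gives

$$n\,\mathbb E\big(H(\mathbf x)-H(\mathbf y)\big)^2\le\operatorname*{avg}_{\ell,\ell'}\,p\big(\|Q\|_F^2-\|R\|_F^2\big)+o(1),$$

$$n\,\mathbb E\big(K(\mathbf x)-K(\mathbf y)\big)^2=\operatorname*{avg}_{\ell,\ell'}\,2p\big(\|Q\|_F^2-\langle Q,R\rangle\big)+o(1).$$

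Here, we used $\sum_{u,v}\langle x_u,x_v\rangle\langle y_u,y_v\rangle=\|x^\top y\|_F^2$, and the errors are uniform in $\mathbf x,\mathbf y$. The second main term exceeds the first by $\operatorname{avg}p\|Q-R\|_F^2\ge0$.

We absorb the errors by adding independent Gaussians of variance $o(1/n)$ to the values $K(\mathbf x)$. This raises the expected maximum by $o(1)$, because $\ln|\mathcal X|=O(n)$. The Sudakov–Fernique inequality states that, of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum (see Chatterjee, 2005). Therefore

$$\mathbb E\max_{\mathcal X}(H-b)\le\mathbb E\max_{\mathcal X}(K-b)+o(1). \tag{8}$$

*Step 2: extraction of a martingale.* Fix all vectors $\zeta$ and a family $\mathbf x\in\mathcal X$. Choose a uniform vertex $u$ and walk down the tree through uniform children $w_1,\dots,w_T$, starting at the root $w_0$. Let $M_j$ be the average of $x_u^\ell$ over the leaves below $w_j$.

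Given the past, $\zeta_u^{w_j}$ follows the empirical law of $L$ samples. Couple it optimally with a vector $\tilde\zeta_j$ whose conditional law is $N(0,C_j-C_{j-1})$. Set $Z_j=\tilde\zeta_1+\dots+\tilde\zeta_j$. In the filtration generated by $u$ and the pairs $(w_j,\tilde\zeta_j)$, the process $M$ is a martingale and $Z$ satisfies condition 2. Moreover,

$$K(\mathbf x)\le\mathbb E\langle M_T,Z_T\rangle+e(\zeta),$$

where

$$e(\zeta)=\big(\mathbb E|\zeta_u^{w_0}|^2\big)^{1/2}+\sum_{j=1}^T\big(\mathbb E|\zeta_u^{w_j}-\tilde\zeta_j|^2\big)^{1/2}.$$

The error $e(\zeta)$ does not depend on $\mathbf x$. Its mean over $\zeta$ is at most $\sqrt\delta+T\sqrt{\kappa_L}$, because $\operatorname{tr}C_0\le\delta$ and $C_j-C_{j-1}\preceq I$.

The matrix $\mathbb E[M_{j-1}M_{j-1}^\top]$ is an average of overlaps of leaves with $\ell\wedge\ell'\ge j-1$. Hence, for large $n$,

$$\operatorname{Cov}(Z_j)\preceq Q_j\preceq Q_{j-1}+2\delta I\preceq\mathbb E[M_{j-1}M_{j-1}^\top]+3\delta I.$$

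If $|\mathbb EM_T|\le3\delta$, then Lemma 2 gives $\mathbb E\langle M_T,Z_T\rangle\le(1-6k\delta)^{-3/2}\alpha_k$. Otherwise, convexity gives $b(\mathbf x)\ge1\ge\mathbb E\langle M_T,Z_T\rangle$. In both cases,

$$K(\mathbf x)-b(\mathbf x)\le(1-6k\delta)^{-3/2}\alpha_k+e(\zeta).$$

Together with (8), this proves (7). □

### 4.2 From stability to a tree of partitions

A stable algorithm need not have concentrated overlaps. We create them by conditioning on an event that is not exponentially rare. The construction alternates between the two sides of the coupling, and each time it chooses the center of a small ball with large mass.

In this subsection, $\langle X,Y\rangle_n=\frac1n\sum_u\langle X_u,Y_u\rangle$ for $X,Y\in\mathbb R^{n\times k}$, and $\|\cdot\|_n$ is the corresponding norm. Let $(a,a')$ have law $\pi$ on a finite set that depends on $n$. A function has *side $j$* if it depends only on $a$ for even $j$, and only on $a'$ for odd $j$.

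**Lemma 4.** *Fix $\delta\in(0,1)$ and $J\ge1$. Let $m_0$ and $m_{-1}$ be $\mathcal S^n$-valued functions of sides $0$ and $-1$. Suppose that $\|m_0-m_{-1}\|_n^2\le\delta$ on an event $\mathcal E_0$ with $\pi(\mathcal E_0)=e^{-o(n)}$.*

*Then there are an event $\mathcal E\subseteq\mathcal E_0$ with $\pi(\mathcal E)=e^{-o(n)}$ and $\mathcal S^n$-valued functions $m_j$ of side $j$, for $1\le j\le J$, such that the following hold under $\mu=\pi(\cdot\mid\mathcal E)$.*

*(i) For $1\le j\le J$, we have $\|m_j-m_{j-1}\|_n^2\le\delta$.*

*(ii) For $0\le j\le J$, the matrix $m_j^\top m_j/n$ is within $o(1)$ of a deterministic matrix.*

*(iii) For $1\le j\le J$ and $t>0$, we have $\mu\big(|\langle m_{j-1}-m_j,y\rangle_n|\ge t\big)\to0$, uniformly over functions $y$ of side $j$ with $\|y\|_n\le1$.*

*Proof.* Let $\lambda=\ln n$, $\beta_j=\lambda^{J+1-j}$ and $r_0=\delta$. For $j=1,\dots,J$, choose $(m_j,r_j)$ to minimize

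$$\beta_jr-\ln\pi\big(\mathcal E_{j-1}\cap\{\|m_{j-1}-m\|_n^2\le r\}\big) \tag{9}$$

over $r\ge0$ and $\mathbb R^{n\times k}$-valued functions $m$ of side $j$. Projecting $m$ onto $\mathcal S^n$ does not increase (9). Since there are finitely many events, compactness gives a minimizer with values in $\mathcal S^n$. Let $\mathcal E_j$ be the event in (9) at this minimizer.

The pair $(m_{j-2},r_{j-1})$ is a candidate, and its event is all of $\mathcal E_{j-1}$. Comparing with it gives

$$r_j\le r_{j-1}\le\delta,\qquad\pi(\mathcal E_j)\ge e^{-\beta_j}\pi(\mathcal E_{j-1}). \tag{10}$$

Now let $y$ have side $j$ and $\|y\|_n\le1$. On the event $\mathcal E_j\cap\{\langle m_{j-1}-m_j,y\rangle_n\ge t\}$, we have

$$\|m_{j-1}-(m_j+ty)\|_n^2\le r_j-2t^2+t^2.$$

If this event is nonempty, then $(m_j+ty,\,r_j-t^2)$ is also a candidate. Hence

$$\pi\big(\mathcal E_j\cap\{\langle m_{j-1}-m_j,y\rangle_n\ge t\}\big)\le e^{-\beta_jt^2}\pi(\mathcal E_j). \tag{11}$$

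Finally, split $\mathcal E_J$ according to the entries of all matrices $m_j^\top m_j/n$, rounded to multiples of $1/\lambda$. There are $\lambda^{O(1)}$ classes, and we let $\mathcal E$ be the most likely one. Then (i) and (ii) hold, and $\pi(\mathcal E)=e^{-o(n)}$ by (10). By (10) and (11),

$$\mu\big(\langle m_{j-1}-m_j,y\rangle_n\ge t\big)\le\exp\big(-\beta_jt^2+2\beta_j/\lambda+O(\ln\lambda)\big)\to0.$$

Here, we used $\sum_{i>j}\beta_i\le2\beta_j/\lambda$ and $\beta_j\ge\lambda$. Applying this to $y$ and $-y$ proves (iii). □

*Proof of Theorem 1.* Take $\delta$, $L$ and $d_0$ from Proposition 2, and set $\delta_0=\delta/2$. Suppose that (6) fails for some $d\ge d_0$ and $\varepsilon$. Then, along a sequence of $n$, the event $\mathcal E_0$ in (6) has probability $e^{-o(n)}$.

Let $\pi$ be the law of $a=(G,x)$ and $a'=(G',x')$. Set $m_0=x$ and $m_{-1}=x'$, so that $\|m_0-m_{-1}\|_n^2\le\delta$ on $\mathcal E_0$. Choose $J\ge1$ with $(1-\varepsilon)^{2J}\le\delta$, and apply Lemma 4. After passing to a subsequence, $m_{J-t}^\top m_{J-t}/n$ converges under $\mu$ to a deterministic matrix $\hat Q_t$, for each $0\le t\le J$.

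*The chain.* Draw a state on side $J$ from its marginal under $\mu$. Then draw states on sides $J-1,\dots,0$, each from the conditional law under $\mu$ given the previous state. Every two consecutive states have law $\mu$. Let $X_t$ be the value of $m_{J-t}$ at time $t$.

Let $Y$ satisfy $\|Y\|_n\le1$ and be conditionally independent of the state at time $t$, given the state at time $t-1$. Lemma 4(iii), applied to the worst $y$ for each state, gives $\langle X_t-X_{t-1},Y\rangle_n\to0$ in probability. Moving one column of $Y$ to another position and setting the other columns to zero gives the matrix version

$$(X_t-X_{t-1})^\top Y/n\to0\quad\text{in probability}. \tag{12}$$

With $Y=X_{t-1}$, this shows that $\hat Q_t-\hat Q_{t-1}$ is the limit of $(X_t-X_{t-1})^\top(X_t-X_{t-1})/n$. It is therefore positive semidefinite, with trace at most $\delta$.

*The tree.* Set $t_0=0$. Let $t_j$ be the first time $t$ with $\operatorname{tr}\hat Q_t\ge\operatorname{tr}\hat Q_{t_{j-1}}+\delta$, or $J$ if there is none. Stop when $t_T=J$. Then $T\le1/\delta+1$, and the matrices $Q_j=\hat Q_{t_j}$ satisfy the hypotheses of Proposition 2.

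Run the chain again, and at each of the times $t_0,\dots,t_{T-1}$ split it into $L$ conditionally independent copies. The final states are pairs $(G^\ell,x^\ell)$ indexed by $\ell\in[L]^T$. Since $\mathcal E\subseteq\mathcal E_0$, each has surplus at least $(\alpha_k+\eta)n\sqrt d$.

Consider leaves with $\ell\wedge\ell'=j<T$, and let $X$ be the value at their last common node. Apply (12) to each step from this node to $\ell$, with $Y=x^{\ell'}$. Then apply it to each step from this node to $\ell'$, with $Y=X$. We obtain

$$(x^\ell)^\top x^{\ell'}/n=X^\top X/n+o(1)=Q_j+o(1)$$

in probability. For $\ell=\ell'$, the overlap tends to $Q_T$. Thus, for some $\gamma_n\to0$ and with probability tending to one, the graphs $(G^\ell)$ admit a family in $\mathcal X$ with $\Phi\ge\alpha_k+\eta$. Call this event $\mathcal B$.

*The change of measure.* Build the same branching chain with $\pi$ in place of $\mu$. By the conditional independence assumptions, each graph is then an $\varepsilon$-resampling of its parent. The leaves form a tree of graphs with $p_j=(1-\varepsilon)^{2(J-t_j)}$, and $p_0\le\delta$. By Proposition 2, the event $\mathcal B$ has probability $e^{-\Omega(n)}$ for this chain.

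By the chain rule, the relative entropy of the $\mu$-chain with respect to the $\pi$-chain is at most the number of nodes times $\ln(1/\pi(\mathcal E))$. This is $o(n)$. Hence $\mathcal B$ has probability at most $(o(n)+\ln2)/\Omega(n)=o(1)$ for the $\mu$-chain. This contradiction proves (6).

Finally, the coupling in Definition 2 satisfies both conditional independence assumptions. By (6) and Markov's inequality, the limit superior of the success probability of a stable algorithm is at most $\delta'/\delta_0$ for every $\delta'>0$. □

## 5 A matching classical algorithm

In this section, we turn any admissible pair into a message-passing algorithm. Fix an admissible pair $(M,Z)$ and a small $\theta>0$. For $j=1,\dots,T$, let $\Gamma_j=\operatorname{Cov}(M_{j-1}-M_{j-2})$, where $M_{-1}=0$. Draw $W_j\sim N(0,\Gamma_j)$ and $\xi_j\sim N(0,I)$, all independently, and set $O_j=W_j+\theta\xi_j$.

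A vertex will observe approximately $O_1,O_2,\dots$, which may contain more signal than the pair $(M,Z)$ uses. The next lemma stores the excess for later rounds.

**Lemma 5.** *There are an independent random seed $\omega$ and Borel maps $F_0,\dots,F_T$ with values in $\mathcal S$ such that $\big(F_j(\omega,O_1,\dots,O_j)\big)_j$ has the law of $M$. Moreover, with $D_j=\theta^{-1}\mathbb E[F_T\,\xi_j^\top]$, we have*

$$\sum_{j=1}^T\operatorname{tr}(D_j\Gamma_j)\ge\mathbb E\langle M_T,Z_T\rangle-\theta\sqrt{kT}. \tag{13}$$

*Proof.* Let $\Sigma_j=\operatorname{Cov}(O_1+\dots+O_j)$. Martingale increments are uncorrelated, so

$$\Sigma_j=\operatorname{Cov}(M_{j-1})+j\theta^2I\succeq\operatorname{Cov}(Z_j).$$

We construct a copy of $(M,Z)$ and a buffer $B_j=O_1+\dots+O_j-Z_j$. We maintain that $B_j$ has law $N(0,\Sigma_j-\operatorname{Cov}(Z_j))$ and is independent of $(M_i,Z_i)_{i\le j}$.

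Start by drawing $M_0$, with $B_0=0$. At step $j$, the vector $B_{j-1}+O_j$ is independent of $(M_i,Z_i)_{i<j}$ and has law $N(0,\Sigma_j-\operatorname{Cov}(Z_{j-1}))$. Using fresh randomness, split it into independent Gaussian summands $Z_j-Z_{j-1}$ and $B_j$ with the required covariances. Then draw $M_j$ from its prescribed conditional law given $M_0,\dots,M_{j-1}$ and $Z_1,\dots,Z_j$. This preserves the invariant and defines $F_j$. The seed $\omega$ collects all the fresh randomness.

The map $F_T$ depends on $(W_j,\xi_j)$ only through $O_j$. Gaussian regression on $O_j$ therefore gives $\mathbb E[F_TW_j^\top]=D_j\Gamma_j$. Thus

$$\sum_j\operatorname{tr}(D_j\Gamma_j)=\mathbb E\langle M_T,Z_T+B_T\rangle-\theta\,\mathbb E\Big\langle M_T,\sum_j\xi_j\Big\rangle.$$

Here, $B_T$ contributes zero by independence, and the last expectation is at most $\sqrt{kT}$. □

Let $\rho=\Delta^{-1/8}$. Define the smoothed maps $\tilde F_j(\omega,o)=\mathbb E_{\xi'}F_j(\omega,o+\rho\xi')$, where $\xi'$ is a standard Gaussian vector. They take values in $\mathcal S$. Their first and second derivatives in $o$ are uniformly $O(\rho^{-1})$ and $O(\rho^{-2})$.

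**Algorithm 1** Message passing for the max $k$-cut problem

**Require:** $(G,\Delta,\tilde F_0,\dots,\tilde F_T)$

1. Every vertex $u$ draws a seed $\omega_u$ and vectors $\xi_{u,1},\dots,\xi_{u,T}\sim N(0,I)$.
2. **For** $j=0,\dots,T$ and every directed edge $u\to v$, compute
$$O_j^{u\to v}=\theta\xi_{u,j}-\Delta^{-1/2}\sum_{w\in N_G(u)\setminus\{v\}}R_{j-1}^{w\to u}\quad(\text{if }j\ge1),$$
$$M_j^{u\to v}=\tilde F_j(\omega_u,O_1^{u\to v},\dots,O_j^{u\to v}),\qquad R_j^{u\to v}=M_j^{u\to v}-M_{j-1}^{u\to v}-\mu_j.$$
3. Every vertex $u$ computes $y_u$ in the same way as $M_T^{u\to v}$, with sums over all its neighbors.
4. **Return** independent $x_u\in\{s_1,\dots,s_k\}$ with conditional means $(1-k|\mu|)(y_u-\mu)$.

Here, $M_{-1}^{u\to v}=0$. The constant $\mu_j$ is the mean of $M_j^{u\to v}-M_{j-1}^{u\to v}$ on the infinite $\Delta$-regular tree, and $\mu=\sum_j\mu_j$. When $k|\mu|\le1$, the mean in line 4 lies in $\mathcal S$, because its coordinates are at least $-1/k$.

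*Proof of Theorem 2.* Choose $(M,Z)$ and $\theta$ so that the right side of (13) exceeds $\alpha_k-\eta/4$. Algorithm 1 is local with radius $T$, so it suffices to analyze it on the $\Delta$-regular tree. All limits below are as $\Delta\to\infty$.

First, we show by induction that $(M_0^{u\to v},\dots,M_j^{u\to v})$ converges in law to $(M_0,\dots,M_j)$. The case $j=0$ is immediate.

For $j\ge1$, the incoming sequences $(R_0^{w\to u},\dots,R_{j-1}^{w\to u})$ are independent and identically distributed over $w$, bounded and centered. They are independent of the randomness at $u$. By induction, their covariance tends to the block-diagonal matrix with blocks $\Gamma_1,\dots,\Gamma_j$. By the central limit theorem, their normalized sum converges in law to $(W_1,\dots,W_j)$.

Adding the Gaussian noise $\theta\xi_u$ makes $(O_i^{u\to v})_{i\le j}$ converge in total variation to $(O_i)_{i\le j}$. Also, $\tilde F_i\to F_i$ almost everywhere, by the Lebesgue differentiation theorem. This completes the induction. In particular, $\mu\to0$.

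Let $\partial_j^{u}$ be the Jacobian of $\tilde F_T$ in its $j$th observation, evaluated at $(\omega_u,O^{u\to v})$. Gaussian integration by parts gives

$$\mathbb E\,\partial_j^u=\theta^{-1}\mathbb E\big[M_T^{u\to v}\xi_{u,j}^\top\big]\to D_j. \tag{17}$$

For the limit, we first replace $\tilde F_T$ by $F_T$, at cost $o(1)$. We then use that $s\mapsto\mathbb E[F_T(\omega,s+\theta\xi)\xi_j^\top]$ is bounded and continuous.

Now fix an edge $\{u,v\}$. Put $Y_u=M_T^{u\to v}-\mu$ and $Y_v=M_T^{v\to u}-\mu$. Taylor's formula gives

$$y_u-\mu=Y_u-\Delta^{-1/2}\sum_{j=1}^T\partial_j^uR_{j-1}^{v\to u}+O(\Delta^{-3/4}),$$

and likewise for $v$. The quantities computed on the two sides of the edge are independent, and $Y_u,Y_v$ are centered. Hence

$$\begin{aligned}\mathbb E\langle y_u-\mu,y_v-\mu\rangle&=-\frac2{\sqrt\Delta}\sum_j\operatorname{tr}\Big(\mathbb E[\partial_j^u]\ \mathbb E\big[R_{j-1}^{v\to u}Y_v^\top\big]\Big)+O(\Delta^{-3/4})\\&=-\frac{2}{\sqrt\Delta}\Big(\sum_j\operatorname{tr}(D_j\Gamma_j)+o(1)\Big).\end{aligned}$$

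Here, the second equality follows from (17) and the martingale identity $\mathbb E[(M_{j-1}-M_{j-2})M_T^\top]=\Gamma_j$.

The edge is cut with probability $1-1/k-\mathbb E\langle x_u,x_v\r\rangle$, and line 4 multiplies the last display by $(1-k|\mu|)^2\to1$. Inequality (13) finishes the proof. □

## 6 The case of many parts

We now prove the three statements of Theorem 3.

### 6.1 The algorithmic constant

*Proof of Theorem 3(i).* The lower bound is (3). For the upper bound, fix an admissible pair and $\eta\in(0,1)$. Since $\langle s_c,Z_T\rangle=(Z_T)_c$, the value of the pair is the average over $c$ of $\mathbb E[(Z_T)_c\mid M_T=s_c]$. It suffices to bound each term.

Fix $c$, and let $\nu$ be the conditional law given $M_T=s_c$. Define

$$z_j=(Z_j)_c,\qquad V_j=\operatorname{Var}(z_j),\qquad h_j=\mathbb P(M_T=s_c\mid\mathcal F_j).$$

Condition 3 gives $kV_j\le k\,\mathbb Eh_{j-1}^2=\mathbb E_\nu h_{j-1}\le1$.

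Let $\tau$ be the first time at which $h_j\ge k^{-\eta}$, or $T$ if there is none. Under $\nu$, we always have $h_\tau\ge k^{-\eta}$. Moreover, $kV_j\le k^{-\eta}+\nu(\tau<j)$ for every $j$. Therefore

$$\mathbb E_\nu\sqrt{kV_\tau+\eta}\le\sqrt{k^{-\eta}+\eta}+\sum_j\nu(\tau=j)\sqrt{\nu(\tau<j)}\le\sqrt{k^{-\eta}+\eta}+\frac23. \tag{18}$$

Here, the sum is a lower Riemann sum for $\int_0^1\sqrt t\,dt$.

*The gain up to time $\tau$.* For every real $a$, the process $\exp(az_j-a^2V_j/2)$ is a martingale. Stop it at $\tau$ and average over $a\sim N(0,k/\eta)$. This gives

$$\mathbb Ee^Y\le A:=\sqrt{1+1/\eta},\qquad\text{where }Y=\frac{z_\tau^2}{2(V_\tau+\eta/k)}.$$

Since $\nu\le k\mathbb P$, we get $\nu(Y\ge\ln(kA)+t)\le e^{-t}$, and so $\mathbb E_\nu(Y-\ln(kA))_+\le1$. With (18), this yields

$$\mathbb E_\nu z_\tau\le\Big(\frac23+\sqrt{k^{-\eta}+\eta}\Big)\sqrt{\frac{2\ln(kA)}k}+\sqrt{\frac{2(1+\eta)}k}. \tag{19}$$

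*The gain after time $\tau$.* For $a>0$, let $\Lambda=\exp\big(a(z_T-z_\tau)-a^2(V_T-V_\tau)/2\big)$. We have

$$\mathbb E_\nu[h_\tau\Lambda]\le k\,\mathbb E[h_\tau\Lambda]=k\,\mathbb Eh_\tau=1.$$

Jensen's inequality gives $a\,\mathbb E_\nu(z_T-z_\tau)\le\eta\ln k+a^2/(2k)$. Optimizing over $a$, we obtain

$$\mathbb E_\nu(z_T-z_\tau)\le\sqrt{2\eta\ln k/k}. \tag{20}$$

Add (19) and (20), let $k\to\infty$, and then let $\eta\to0$. □

### 6.2 The optimal constant

*Proof of Theorem 3(ii).* We use Lemma 3 with a single graph, that is, with $T=0$.

*Upper bound.* The matrix $x^\top x/n$ has trace at most one and norm at most $1/k+|\bar x|$. Hence $\operatorname{Var}H(x)\le(1/k+|\bar x|)/(2n)$, and also $\operatorname{Var}H(x)\le1/(2n)$.

There are $k^n$ partitions. Over those with $|\bar x|\le\theta$, the expected maximum of $H-b$ is at most $\sqrt{(1/k+\theta)\ln k}$. Over the others, it is at most $\sqrt{\ln k}-\sqrt d\,\theta^2/2$, which is negative for large $d$. Apply Lemma 3 to both sets, with $\theta$ small.

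*Lower bound.* We combine a second-moment estimate with concentration, as in Frieze (1990). We may assume that $k$ divides $n$, because deleting fewer than $k$ vertices changes the optimal surplus by $o(n)$ with high probability.

Restrict attention to partitions with equal parts $S_1,\dots,S_k$, for which $b=0$. Define

$$Y_c=\binom{n/k}{2}^{-1/2}\sum_{\substack{u<v\\u,v\in S_c}}g_{uv},\qquad H_0(x)=n^{-3/2}\binom{n/k}2^{1/2}\sum_cY_c.$$

The variables $Y_c$ are independent standard Gaussians. The difference $H/\sqrt{1-q}-H_0$ is centered and does not depend on $x$, so it suffices to bound $\mathbb E\max H_0$.

Fix $\theta\in(0,1)$ and put $t^2=2(1-\theta)(n/k)\ln k$. Let $N$ count the partitions with $Y_c\ge t$ for all $c$. Each partition is counted with probability $e^{-kt^2/2+o(n)}$, and each counted partition has $H_0\ge\sqrt{(1-\theta)\ln k/k}-o(1)$.

For two partitions, the matrix $a_{cc'}=k|S_c\cap S'_{c'}|/n$ is doubly stochastic, and $0\le\operatorname{Cov}(Y_c,Y'_{c'})\le a_{cc'}^2$. Let $r_1,\dots,r_{2k}$ be the sums of squares of its rows and columns. Give the corresponding Gaussians the weights $t/(1+r_i)$. By $2ww'\le w^2+w'^2$, their weighted sum has variance at most $\sum_it^2/(1+r_i)$. The Chernoff bound shows that both partitions are counted with probability at most

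$$\exp\Big(-\frac{t^2}2\sum_{i=1}^{2k}\frac1{1+r_i}\Big)\le\exp\Big(-kt^2+\frac{t^2}4\sum_{i=1}^{2k}\sqrt{r_i}\Big). \tag{21}$$

Consider a probability vector $a\in\mathbb R^k$, and let $\sigma$ be the mass of its entries that are at least $k^{-\theta}$. Then

$$|a|\le\sigma+k^{-\theta/2},\qquad\sum_ca_c\ln(ka_c)\ge\sigma(1-\theta)\ln k-1.$$

For large $k$, it follows that $(1-\theta)|a|\ln k\le\sum_ca_c\ln(ka_c)+2$. Summing over rows and columns gives

$$\frac{t^2}{4}\sum_i\sqrt{r_i}\le\frac nk\sum_{c,c'}a_{cc'}\ln(ka_{cc'})+2n. \tag{22}$$

By Stirling's formula, the fraction of pairs with a given matrix is $\exp\big(-\frac nk\sum a_{cc'}\ln(ka_{cc'})+o(n)\big)$. There are polynomially many matrices. Thus (21) and (22) give $\mathbb EN^2\le e^{2n+o(n)}(\mathbb EN)^2$, and so $\mathbb P(N>0)\ge e^{-2n-o(n)}$.

Since $\operatorname{Var}H_0(x)\le1/(2nk)$, Gaussian concentration shows that $\max H_0$ exceeds its mean by $s$ with probability at most $e^{-nks^2}$. Therefore

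$$\mathbb E\max H_0\ge\sqrt{(1-\theta)\ln k/k}-\sqrt{2/k}-o(1).$$

Take $\theta$ small, then $k$ large, then $d$ large, and apply Lemma 3. □

### 6.3 Greedy rounding

The following estimate is essentially the classical greedy analysis (cf. Coja-Oghlan et al., 2006). We include it for completeness.

*Proof of Theorem 3(iii).* At the uniform point, an unrounded neighbor contributes equally to all parts. Hence the algorithm puts each vertex in a part with the fewest earlier neighbors.

Suppose that $tn$ vertices have been processed, with $t$ bounded away from zero. Given the past, the numbers $N_c$ of earlier neighbors in each part are independent binomial variables. Their means $\lambda_c$ have average $\lambda=td/k$. The surplus increases by $\operatorname{avg}_cN_c-\min_cN_c$, which is always nonnegative.

If $\min_c\lambda_c\le\lambda-g_k\sqrt d$, the expected increase is at least $g_k\sqrt d$. Otherwise, all $\lambda_c$ equal $\lambda+O_k(\sqrt d)$. By the central limit theorem and bounded second moments, the expected increase is then

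$$\sqrt\lambda\,\Big(\mathbb E\max_c(a_c+\xi_c)+o(1)\Big),\qquad a_c=\frac{\lambda-\lambda_c}{\sqrt\lambda},$$

where the $\xi_c$ are independent standard Gaussians. The expectation is convex and symmetric in $(a_c)$, and $\sum_ca_c=0$. It is therefore at least $g_k$. Summing over the vertices gives the factor $g_k\int_0^1\sqrt{t/k}\,dt=2g_k/(3\sqrt k)$. □

## 7 Conclusion

We determined the leading-order performance of stable algorithms for the max $k$-cut problem on sparse random graphs of large average degree, for every $k$. Classical message passing attains the threshold. Hence fixed-depth QAOA with graph-independent angles cannot gain at this order through any vertex-local encoding, degree-based penalty or vertex-local mixer. For large $k$, the threshold is strictly below the optimum, and greedy rounding is asymptotically as good as any stable algorithm.

These results do not exclude a quantum advantage at a fixed degree or for a fixed number of rounds, and they do not cover depth that grows with $n$. Algorithm 1 also needs a nearly optimal solution of (2) as input. Solving (2) numerically for small $k$, and finding the least $k$ for which $\alpha_k$ falls below the optimal constant, remain open.
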